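\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}}

\begin{document}

\title{Capacity of treelike \emph{sign} perceptron networks:\\ a strictly smaller lifted RDT bound and its \emph{universality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many randomly labeled patterns per weight can be stored by a treelike committee machine with $d$ hidden sign perceptrons. For Gaussian data, Stojnic derived an upper bound $\bar c(d)$ from partially lifted Random Duality Theory (RDT). We strengthen the conclusion of that theorem and weaken its hypothesis. For every odd $d\ge3$ and every symmetric input distribution of finite variance, including $\pm1$ inputs, the capacity is \emph{strictly} below $\bar c(d)$. All these distributions have \emph{exactly} the Gaussian capacity, with no restriction on the weights. Among all centered distributions of finite variance, the Gaussian capacity is the smallest. Symmetry cannot be dropped: as $d$ grows, skewed two-point inputs exceed the Gaussian capacity by an unbounded factor.

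\medskip\noindent\textbf{Index Terms: Committee machines; Memory capacity; Lifted random duality; Universality.}
\end{abstract}

\section{Introduction}

A single perceptron stores two random labels per weight on any data in general position. For networks of perceptrons, precise capacity estimates come from Gaussian comparison inequalities or from replica calculations. It is therefore natural to ask whether the estimates obtained by comparison are tight, and whether they depend on the data being Gaussian. This paper answers both questions for the partially lifted RDT bound of \cite{Slift}. We begin with the model.

\subsection{Network model, memory capacity, and prior work}

\noindent\textbf{Architecture:} A treelike committee machine (TCM) has $d=2r-1$ hidden units and $n=d\delta$ inputs. Unit $j$ reads its own block of $\delta$ inputs through a weight vector $w_j\in\RR^\delta$. The output is the majority of the signs of the units. For $m$ patterns with data blocks $X_1,\dots,X_d\in\RR^{m\times\delta}$, the matrix of \emph{fields} is
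\[
F^X(w)=[X_1w_1,\dots,X_dw_d]\in\RR^{m\times d},
\]
with rows $F_i^X(w)$. Pattern $i$, with label $y_i\in\{\pm1\}$, is \emph{stored} if at least $r$ coordinates of $y_iF_i^X(w)$ are strictly positive. Thus a zero field counts as a wrong vote. For Gaussian data and nonzero $w_j$ this convention almost surely does not matter, since a small change of $w_j$ gives its zero fields any desired signs. We put
\[
K_\kappa=\{q\in\RR^d:\ q_j\ge\kappa\text{ for at least $r$ indices }j\},\qquad K=K_0,
\]
and write $K_\kappa^m$ for the set of matrices with all rows in $K_\kappa$.

\head{Data} The entries of $X$ are iid with a \emph{standardized} law $\mu$, meaning mean zero and variance one. The standard normal law is denoted by $\cN$. The labels are iid uniform signs, independent of $X$. If $\mu$ is symmetric, they can be absorbed into $X$ and taken to be $1$.

\head{Memory capacity} Let $N_\mu(m,\delta)$ be the least number of unstored patterns over all $w$, and let $p_\mu(m,\delta)=\PP(N_\mu(m,\delta)=0)$. This probability is nonincreasing in $m$ and nondecreasing in $\delta$. With $d$ and $\mu$ fixed and $\delta\to\infty$, the lower and upper capacities are
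\begin{equation}
c^-_\mu(d)=\sup\{\alpha:p_\mu(\lfloor\alpha n\rfloor,\delta)\to1\},\qquad
c^+_\mu(d)=\inf\{\alpha:p_\mu(\lfloor\alpha n\rfloor,\delta)\to0\}.
\end{equation}

\head{Prior work} The case $d=1$ goes back to Wendel and Cover \cite{Wendel,Cover}. Mitchison and Durbin \cite{MD} extended the counting argument to an $O(\log d)$ bound for networks.

\underline{\emph{Random duality:}} Stojnic bounded the Gaussian TCM capacity by plain RDT in \cite{Splain}. He then improved the bound in \cite{Slift}, using the exponential form of Gordon's inequality that he had applied to the negative perceptron \cite{Sneg}. To state the result, let
\[
R=R(c)=\frac{c+\sqrt{c^2+4}}2,\qquad h(c)=\frac1{2R}+\frac{\log R}{c},\qquad h(0)=1 .
\]
Then $R-1/R=c$ and $(c\,h(c))'=1/R$. With $g$ standard normal in $\RR^d$, define
\begin{equation}\label{eq:cbar}
\bar c(d)=\inf\Big\{\alpha>0:\ \sup_{t>0}\Big[h(c)-\frac t2+\frac\alpha c\log\E e^{-c\,\dist(g,K)^2/(2t)}\Big]<0\ \text{ for some }c>0\Big\}.
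\end{equation}
Theorem 3 of \cite{Slift} states that $c^+_\cN(d)\le\bar c(d)$. In its notation, $c=c_3$, $t=2\gamma$, $h=I_{sph}-c_3/2$, and the expectation is $I_Q$. The values reported there for $d=3,5,7$ are $3.43$, $4.03$, $4.39$. The later papers \cite{Sfixed,Swide} treat other activations, again on Gaussian data.

\underline{\emph{Statistical physics:}} Replica predictions for the sign TCM appear in \cite{BHS,EKTVZ,MZ}, and a full replica symmetry breaking analysis of wide treelike networks appears in \cite{AMZ}. For a single spherical perceptron, a formula for the free energy is proved in the recent preprint \cite{OAI}. See \cite{CE} for an account of related recent work on the capacity and universality of that model.

\underline{\emph{Universality:}} The closest general result we know is that of Montanari and Saeed \cite{MS}. It gives universality of nonconvex empirical risk minimization over \emph{delocalized} weights, and shows by examples that this restriction cannot be removed in general. Perceptrons with random labels and Ising perceptrons are treated in \cite{GKLSZ} and \cite{NS}. These results do not cover the present problem. Here the weights may concentrate on a few coordinates at many scales, the activation is discontinuous, and every pattern has to be stored.

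\head{Contributions} The results are summarized below and compared with \cite{Slift} in Table \ref{tab:1}.

\emph{\textbf{(i)}} We add to the lifted dual the constraint that at most about $n$ fields are close to zero. This gives a bound $\tilde c(d)<\bar c(d)$ for every odd $d\ge3$ (Theorems \ref{thm:dual} and \ref{thm:strict}). We do not give a numerical value for the gap.

\emph{\textbf{(ii)}} Our main result is Theorem \ref{thm:main}. Every symmetric standardized law has the Gaussian capacity, so it obeys the new bound and any other bound proved for Gaussian data. Every standardized law has at least the Gaussian capacity.

\emph{\textbf{(iii)}} Equality fails without symmetry, even for bounded inputs (Theorem \ref{thm:skew}).

\begin{table}[h]
\centering
\caption{Capacity of the sign TCM with an odd number $d\ge3$ of hidden units}\label{tab:1}
\begin{tabular}{lll}
\hline\hline
Reference & Standardized input law & Conclusion\\ \hline
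\cite{Slift} & Gaussian & $c^+_\cN(d)\le\bar c(d)$\\
Theorem \ref{thm:main} & any symmetric $\mu$ & $c^\pm_\mu(d)=c^\pm_\cN(d)\le\tilde c(d)<\bar c(d)$\\
Theorem \ref{thm:main} & any $\nu$ & $c^\pm_\nu(d)\ge c^\pm_\cN(d)$\\
Theorem \ref{thm:skew} & suitable two-point $\nu_d$ & $c^-_{\nu_d}(d)/c^+_\cN(d)\to\infty$ as $d\to\infty$\\
\hline\hline
\end{tabular}
\end{table}

\head{Conventions and tools} Norms and distances are Euclidean (Frobenius for matrices) unless marked otherwise. The symbol $\circ$ denotes the entrywise product, and $y\circ F$ has rows $y_iF_i$. ``Whp'' means with probability tending to one as $\delta\to\infty$, and all $o(\cdot)$ terms are deterministic. Constants $C,c_0>0$ do not depend on $\delta$ and may change from line to line. We use Gaussian concentration, the bounded differences inequality, and the standard uniform deviation bounds for VC classes \cite{BLM,VC}, together with the following two facts.

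\emph{Gordon's inequality} \cite{Gordon}. Let $\mathsf A_{s,t}$ and $\mathsf B_{s,t}$ be centered Gaussian arrays with $\E\mathsf A_{s,t}\mathsf A_{s',t'}\ge\E\mathsf B_{s,t}\mathsf B_{s',t'}$, and with equality when $s=s'$. For deterministic $\psi$, the variable $\max_s\min_t(\mathsf A+\psi)_{s,t}$ is stochastically at most $\max_s\min_t(\mathsf B+\psi)_{s,t}$. It extends to the index sets below by finite approximation.

\emph{Symmetrization and contraction} \cite{LT}. For iid $Z_l$, independent uniform signs $\epsilon_l$, and a $1$-Lipschitz $\phi$ with $\phi(0)=0$,
\begin{equation}\label{eq:contr}
\E\sup_{f\in\mathcal F}\Big|\sum_l\big(\phi(f(Z_l))-\E\phi(f(Z_l))\big)\Big|\le4\,\E\sup_{f\in\mathcal F}\Big|\sum_l\epsilon_lf(Z_l)\Big|.
\end{equation}

\section{Lifted RDT with a contact constraint}\label{sec:rdt}

In this section the data are Gaussian and all labels equal $1$. We follow the four RDT steps of \cite{Slift}, but use none of its results. A field that vanishes is called a \emph{contact}. We will see that the optimizer behind \eqref{eq:cbar} has more contacts than there are weights, which no actual solution can have. The idea of comparing these two numbers is familiar from the theory of jamming \cite{FP}.

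\step{1}{Algebraic description of memorization} We first bound the number of near contacts.

\begin{lemma}[Submatrices]\label{lem:sub}
For $A\ge1$ and $\eta>0$ there is $\tau=\tau(A,\eta)>0$ with the following property. Let $G$ be an $m\times p$ standard normal matrix with $m,p\le A\delta$, and let $|k-p|\ge\eta\delta$. Whp $\|G\|_{\rm op}\le3\sqrt{A\delta}$ and every submatrix of $k$ rows has its $\min(k,p)$ singular values at least $\tau\sqrt{A\delta}$. In particular, if $k\ge p+\eta\delta$, there is no unit $w$ for which $k$ entries of $Gw$ lie in $(-\tau,\tau)$.
\end{lemma}

\begin{proof}
The norm bound is standard. A submatrix or its transpose has size $a\times b$ with $a-b\ge\eta\delta$. Suppose that the norm bound holds and the singular value bound fails. Then some point of a fixed $\tau$-net of the unit sphere of $\RR^b$ has an image of norm at most $4\tau\sqrt{A\delta}$. For one point this has probability at most $(C\tau)^a$, since $a\ge\eta\delta$. A union bound gives $2^m(3/\tau)^b(C\tau)^a\le C_1^\delta\tau^{\eta\delta}$, where $C_1=C_1(A,\eta)$. This tends to zero for small $\tau$.
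\end{proof}

Let $m=\lfloor\alpha n\rfloor$, $A\ge\max(1,\alpha d)$, and $\tau=\tau(A,\eta)$. Storage is an open and scale invariant condition, so we may take $\|w_j\|=1$. By Lemma \ref{lem:sub}, outside an event of vanishing probability, memorization implies the event
\begin{equation}
\mathcal E=\{F^X(w)\in\mathcal Q\text{ for some unit }w_1,\dots,w_d\},\quad
\mathcal Q=\big\{Q\in K^m:\ \#\{(i,j):|Q_{ij}|<\tau\}\le(1+\eta)n\big\}.
\end{equation}

\step{2}{The constrained lifted dual} For $x\in(0,\infty)^d$, $\bar x=\frac1d\sum_jx_j$, and $\beta\ge0$, set
\begin{align}
U_{x,\beta}(g)&=\min_{q\in K}\sum_{j=1}^d\Big[\frac{(g_j-q_j)^2}{2x_j}+\beta\,\mathbf 1\{|q_j|<\tau\}\Big],\qquad
\cL(c,x,\beta)=\frac1c\log\E e^{-cU_{x,\beta}(g)},\nonumber\\
\Psi(\alpha,c,\beta,x)&=h(c)-\frac{\bar x}2+\alpha\cL(c,x,\beta)+(1+\eta)\beta .
\end{align}
With $\cL(0,x,\beta)=-\E U_{x,\beta}$, these functions are continuous for $c\ge0$.

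\begin{theorem}[Constrained lifted bound]\label{thm:dual}
If $\sup_x\Psi(\alpha,c,\beta,x)<0$ for some $c>0$, $\beta\ge0$, and some $A,\eta,\tau$ as above, then $p_\cN(\lfloor\alpha n\rfloor,\delta)\to0$.
\end{theorem}

\begin{proof}
Let $g_0\in\RR$, $G_j\in\RR^m$, and $H_j\in\RR^\delta$ be independent standard normals. For unit vectors $w_j\in\RR^\delta$ and $\lambda_j\in\RR^m$, put
\[
\mathsf A=\sum_j\lambda_j^TX_jw_j+\sqrt d\,g_0,\qquad \mathsf B=\sum_j(\lambda_j^TG_j+H_j^Tw_j).
\]
Their covariances differ by $\sum_j(1-\lambda_j^T\lambda_j')(1-w_j^Tw_j')$, which is nonnegative and vanishes for $w=w'$. Apply Gordon's inequality with $s=(w,Q)$, $t=\lambda$, and $\psi=-\sum_j\lambda_j^TQ_j$, where $Q_j$ is column $j$ of $Q\in\mathcal Q$. On $\mathcal E$ the first max-min equals $\sqrt d\,g_0$. Taking exponential moments with parameter $c\sqrt\delta$ gives
\begin{equation}\label{eq:gordon}
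\PP(\mathcal E)\,e^{c^2n/2}\le\big(\E e^{c\sqrt\delta\|H_1\|}\big)^d\ \E\exp\Big(-c\sqrt\delta\min_{Q\in\mathcal Q}\sum_j\|G_j-Q_j\|\Big).
\end{equation}
Since $\sqrt\delta\|H_1\|\le\delta R/2+\|H_1\|^2/(2R)$ and $1-c/R=R^{-2}$, the first factor on the right is at most $e^{n(cR/2+\log R)}=e^{n(ch(c)+c^2/2)}$.

For the second factor, let $x_j$ be the least positive multiple of $1/\delta$ that is at least $\|G_j-Q_j\|/\sqrt\delta$. Then $\sqrt\delta\|G_j-Q_j\|\ge\delta x_j/2+\|G_j-Q_j\|^2/(2x_j)-1/2$. Write $g^{(i)}$ for the rows of $[G_1,\dots,G_d]$. For $Q\in\mathcal Q$ we get
\[
\sqrt\delta\sum_j\|G_j-Q_j\|\ge\frac{n\bar x}2+\sum_{i=1}^mU_{x,\beta}(g^{(i)})-(1+\eta)\beta n-\frac d2 .
\]
Sum over the possible $x$ in \eqref{eq:gordon}. The rows are independent and $\frac12e^{-c\beta d}\le\E e^{-cU_{x,\beta}}\le1$, so
\[
\PP(\mathcal E)\le C\sum_{x\in\{1/\delta,2/\delta,\dots\}^d}e^{cn\Psi(\alpha,c,\beta,x)}.
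\]
The hypothesis and $\cL\le0$ give $\Psi\le-c_0(1+\bar x)$. Hence the sum tends to zero.
\end{proof}

Let $\tilde c(d)$ be the infimum of the $\alpha$ to which Theorem \ref{thm:dual} applies. Thus $c^+_\cN(d)\le\tilde c(d)$.

\step{3}{Handling the dual} In \cite{Slift} the dual variables range over a single Frobenius sphere. We kept each $\lambda_j$ on its own sphere, because Gordon's inequality needs the covariances to agree at $w=w'$. This leaves $d$ scalar parameters instead of one. The next lemma removes the difference at $\beta=0$. It is a comparison of order statistics in the spirit of \cite{PS}.

\begin{lemma}[Equal parameters]\label{lem:schur}
For $c\ge0$, $\cL(c,x,0)\le\cL(c,\bar x\mathbf 1,0)$.
\end{lemma}

\begin{proof}
The variable $U_{x,0}$ is the sum of the $r$ smallest of the numbers
\[
Y_j=(g_j)_-^2/(2x_j).
\]
It is a symmetric nondecreasing function of them. We show that replacing $x_1$ and $x_2$ by their average makes it stochastically smaller. Repeated averaging and continuity then prove the lemma. Condition on $g_3,\dots,g_d$ and on the number of negative values among $g_1,g_2$.

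If that number is zero, nothing changes. If it is one, the nonzero member of $\{Y_1,Y_2\}$ has distribution function $\frac12[\chi(2x_1y)+\chi(2x_2y)]$, where $\chi$ is the distribution function of $g_1^2$. As $\chi$ is concave, averaging increases this expression.

If the number is two, write the ordered pair as $(y,y+z)$. Its density on $(0,\infty)^2$ is proportional to
\[
(y(y+z))^{-1/2}e^{-(x_1+x_2)(y+z/2)}\cdot\cosh\big((x_1-x_2)z/2\big).
\]
Averaging removes the last factor. The remaining density is log-supermodular, since the mixed derivative of its logarithm is $1/(2(y+z)^2)$. Under such a density, nondecreasing functions are nonnegatively correlated (the FKG inequality, see \cite{KR}). Both $U_{x,0}$ and the removed factor are nondecreasing in $(y,z)$, and the claim follows.
\end{proof}

Since $U_{t\mathbf 1,0}=\dist(g,K)^2/(2t)$, the case $\beta=0$ of Theorem \ref{thm:dual} gives exactly the bound \eqref{eq:cbar}.

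\step{4}{Failure of strong duality for the partially lifted bound} A small positive $\beta$ always does better.

\begin{theorem}[Strict improvement]\label{thm:strict}
For every odd $d\ge3$, $\ c^+_\cN(d)\le\tilde c(d)<\bar c(d)$.
\end{theorem}

\begin{proof}
Put $\alpha=\bar c(d)$. This is finite, since $c=1$ satisfies the inequality in \eqref{eq:cbar} for all large $\alpha$.

\underline{\emph{(i) The critical set.}} Take $\alpha_k\to\alpha$ and $c_k>0$ satisfying the inequality in \eqref{eq:cbar}. Since $\PP(g\in K)=1/2$, letting $t\downarrow0$ gives $\log R(c_k)\le c_kh(c_k)\le\alpha_k\log2$. So $c_k\to c\ge0$ along a subsequence. By continuity and Lemma \ref{lem:schur},
\[
\Psi_0(x):=\Psi(\alpha,c,0,x)\le0\qquad\text{for all }x .
\]
In particular $\alpha>0$. The function $\Psi_0$ does not involve $\eta$ or $\tau$.

As $\cL$ is nondecreasing in $x$, we can extend it to $x\in[0,\infty)^d$ by $\inf_{\eps>0}\cL(c,x+\eps\mathbf 1,\beta)$. Then $\Psi$ is jointly upper semicontinuous. It also tends to $-\infty$ as $\bar x\to\infty$, locally uniformly in the other variables. The set $\mathcal M=\{\Psi_0=0\}=\{\Psi_0\ge0\}$ is therefore compact, and possibly empty.

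Every $x\in\mathcal M$ has positive coordinates. Suppose that $x_j=0$. By monotone convergence the formula for $\cL$ still holds, with $Y_l=\infty$ if $x_l=0>g_l$ and $Y_l=0$ if $g_l\ge0$. Raising $x_j$ to $\eps$ never increases $U_{x,0}$. Consider the event that $-\sqrt\eps<g_j<0$, that $r-1$ specified other coordinates are positive, and that the remaining $r-1$ have $Y_l\ge1$. It has probability at least $c_0\sqrt\eps$, and on it $U_{x,0}$ falls from at least $1$ to at most $1/2$. So $\Psi_0$ increases by at least $c_0\sqrt\eps-\eps/(2d)$. This is positive for small $\eps$, a contradiction.

\underline{\emph{(ii) Counting contacts.}} For almost every $g$ the minimizer in $U_{x,0}(g)$ is unique. It is obtained from $g$ by setting to zero a set $J$ of negative coordinates, and $|J|=(r-\#\{j:g_j\ge0\})_+$. Let $\PP_x$ and $\E_x$ refer to the normal law tilted by $e^{-cU_{x,0}}$. At $x\in\mathcal M$, the equation $\partial\Psi_0/\partial x_j=0$ reads
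\begin{equation}\label{eq:stat}
\alpha\,\E_x[g_j^2;\,j\in J]=x_j^2/d .
\end{equation}
Let $T$ be the $r$-th smallest of the $Y_l$ with $l\ne j$. It exists because $d-1\ge r$; this is where $d\ge3$ is used. Up to a null set, $j\in J$ if and only if $-\sqrt{2x_jT}<g_j<0$. On this interval $U_{x,0}-Y_j$ does not depend on $g_j$. So, given $j\in J$ and the other coordinates, $|g_j|$ is the modulus of a centered normal of variance $x_j/(x_j+c)$, conditioned to lie below a finite level. Its second moment is strictly less than $x_j/(x_j+c)$. By \eqref{eq:stat}, $\alpha\PP_x(j\in J)>x_j(x_j+c)/d$. Sum over $j$ and use $\frac1d\sum_jx_j^2\ge\bar x^2$. By compactness there is $\eta>0$ such that
\begin{equation}\label{eq:contacts}
\alpha\,\E_x|J|\ge\bar x(\bar x+c)+2\eta\qquad\text{for all }x\in\mathcal M .
\end{equation}
Fix this $\eta$, together with $A=\max(1,\alpha d)$ and $\tau=\tau(A,\eta)$.

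\underline{\emph{(iii) Perturbation.}} Since $U_{sx,\beta/s}=U_{x,\beta}/s$, we have
\[
\Theta(s,\beta,x):=s\,\Psi(\alpha,sc,\beta/s,sx)=s\,h(sc)-\frac{s^2\bar x}2+\alpha\cL(c,x,\beta)+(1+\eta)\beta .
\]
Its derivative in $s$ at $s=1$ is $1/R-\bar x$, where $R=R(c)$. Put $s_t=1-(R+1/R)t$. We claim that $\max_x\Theta(s_t,t,x)<0$ for small $t>0$.

If not, there are $t\downarrow0$ and $x^t$ with $\Theta(s_t,t,x^t)\ge0$. By (i), along a subsequence $x^t\to x\in\mathcal M$. For almost every $g$, the minimizers in $U_{x^t,t}(g)$ converge to the unique minimizer in $U_{x,0}(g)$. They eventually have at least $|J|$ coordinates in $(-\tau,\tau)$. Hence $U_{x^t,t}-U_{x^t,0}$ is eventually at least $t|J|$, and it always lies in $[0,td]$. Fatou's lemma gives
\[
\limsup t^{-1}\big[\cL(c,x^t,t)-\cL(c,x^t,0)\big]\le-\E_x|J| .
\]
Now use $\Theta(1,0,x^t)\le0$, then \eqref{eq:contacts} and $c=R-1/R$:
\begin{align*}
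0\le\limsup\frac{\Theta(s_t,t,x^t)-\Theta(1,0,x^t)}t
&\le-\Big(R+\frac1R\Big)\Big(\frac1R-\bar x\Big)+1+\eta-\alpha\E_x|J|\\
&\le-\Big(\bar x-\frac1R\Big)^2-\eta .
\end{align*}
This contradiction proves the claim.

Thus $\max_x\Psi(\alpha,c',\beta',x)<0$ for some $c'\ge0$ and $\beta'>0$. By upper semicontinuity and the decay in $x$, this remains true if we slightly decrease $\alpha$ and slightly increase $c'$. Theorem \ref{thm:dual} then applies at a value below $\bar c(d)$.
\end{proof}

\section{Universality of the capacity}\label{sec:univ}

In this section $d$ is any odd number, $\delta\to\infty$ along an arbitrary sequence, and $m/n\to\alpha\in(0,\infty)$. From now on $G=(G_1,\dots,G_d)$ denotes Gaussian data. The argument has three links. A solution for symmetric data gives an approximate solution for Gaussian data. A few more inputs turn this into a Gaussian solution with a margin. A Gaussian solution with a margin gives an exact solution for any standardized law.

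\step{1}{Estimates under a second moment assumption} Write $\|Z\|_{\infty\to2}=\max_{\|v\|_\infty\le1}\|Zv\|$. We use this norm for heavy tails as in \cite{RT}. Part (b) below uses Mendelson's small-ball method \cite{Men}.

\begin{lemma}[Norm bound and repair]\label{lem:repair}
Let $X$ have iid entries with a standardized law $\nu$.

(a) $\E\|X_j\|_{\infty\to2}\le\delta+4\sqrt{m\delta}$.

(b) There is $\theta=\theta(\nu,\alpha,d)>0$ such that whp the following holds for all $f\in\RR^{m\times d}$, $y\in\{\pm1\}^m$, and $\kappa\in(0,1]$. If $\dist(y\circ f,K_\kappa^m)\le\theta\kappa\sqrt\delta/2$, then $y\circ(f+F^X(z))\in K^m_{\kappa/2}$ for some $z$ with all $\|z_j\|\le1$.
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_\delta$ be the columns of $X_j$ and let $\xi=\delta^{-1/2}\sum_l\epsilon_lZ_l$. We have $\|X_j\|_{\infty\to2}=\sup_{\|\lambda\|=1}\sum_l|\lambda^TZ_l|$, with $\E|\lambda^TZ_l|\le1$ and $\E\|\xi\|\le\sqrt m$. So (a) follows from \eqref{eq:contr}.

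For (b), let $\phi(t)=\min(|t|,1)$. For unit $\lambda$, symmetrization and Khintchine's inequality give $\E|\lambda^TZ_1|\ge8^{-1/2}\int|t|\,d\nu$. Since $\E(\lambda^TZ_1)^2=1$, the Paley--Zygmund inequality gives $\E\phi(\lambda^TZ_1)\ge a$ for some $a=a(\nu)>0$. Let $\Lambda$ be the set of unit vectors with $\|\lambda\|_1\le\theta\sqrt\delta$. For every $T>0$,
\[
\E\sup_{\lambda\in\Lambda}|\lambda^T\xi|\le T\theta\sqrt\delta+\big(m\,\E[\xi_1^2;|\xi_1|>T]\big)^{1/2}.
\]
By the central limit theorem and $\E\xi_1^2=1$, the variables $\xi_1^2$ are uniformly integrable. Choose $T$ large and then $\theta\le a/2$ small, so that the right side is at most $a\sqrt\delta/16$. By \eqref{eq:contr} and bounded differences, whp $\sum_l\phi(\lambda^TZ_l)\ge a\delta/2$ on all of $\Lambda$. Consequently
\begin{equation}\label{eq:kashin}
\|X_j^T\lambda\|\ge\theta\sqrt\delta\qquad\text{for all }\lambda\in\Lambda\text{ and all }j.
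\end{equation}
Let $Q\in K_\kappa^m$ be nearest to $y\circ f$, and put $I_j=\{i:Q_{ij}\ge\kappa\}$. It suffices to find $\|z_j\|\le1$ with $y_i(f_{ij}+(X_jz_j)_i)\ge\kappa/2$ on $I_j$. If there is none, convex separation gives a unit $\lambda\ge0$ supported on $I_j$ with
\[
\|X_j^T(y\circ\lambda)\|<\sum_i\lambda_i\Big(\frac\kappa2-y_if_{ij}\Big)\le\frac\kappa2\big(\theta\sqrt\delta-\|\lambda\|_1\big).
\]
Then $y\circ\lambda$ lies in $\Lambda$ and violates \eqref{eq:kashin}.
\end{proof}

Form $\tilde X$ by replacing each entry $t$ of $X$ by $t\mathbf 1\{|t|\le\delta^{1/4}\}$ and standardizing again. The entries of $X-\tilde X$ are centered, with standard deviation $\sigma_\delta\to0$. Choose $L=L_\delta\to\infty$ with $L\le\log\delta$ and $L\sigma_\delta\to0$. Put
\[
\mathcal W=\{v\in\RR^\delta:\|v\|\le1,\ \|v\|_\infty\le L/\sqrt\delta\},\qquad\cV=\mathcal W\cap\delta^{-1}\mathbb Z^\delta .
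\]
For $v\in\mathcal W$, let $[v]\in\cV$ be obtained by rounding each coordinate toward zero. By Lemma \ref{lem:repair}(a) and Markov's inequality, whp
\begin{equation}\label{eq:trunc}
\|X_jv-\tilde X_j[v]\|=o(\sqrt\delta)\quad\text{and}\quad\|\tilde X_j[v]\|\le L^2\sqrt\delta,\qquad\text{uniformly in $j$ and }v\in\mathcal W.
\end{equation}
The next lemma is the usual Lindeberg argument for delocalized weights; compare \cite{Cha,MS}.

\begin{lemma}[Replacement]\label{lem:lind}
Let $\emptyset\ne V\subseteq\cV^d$. Let $\ell_1,\dots,\ell_m\in C^3(\RR^d)$ satisfy $0\le\ell_i(q)\le C_0(1+\|q\|^2)$, with partial derivatives of orders $1,2,3$ bounded in modulus by $C_0(1+\ell_i)$. For fixed $C_0$, uniformly in $V$ and the $\ell_i$,
\[
\E\min_{v\in V}\sum_i\ell_i(F_i^{\tilde X}(v))-\E\min_{v\in V}\sum_i\ell_i(F_i^{G}(v))=o(n).
\]
\end{lemma}

\begin{proof}
Put $T=\log^2n$ and $\Gamma=-T^{-1}\log\sum_{v\in V}\exp(-T\sum_i\ell_i(F_i(v)))$. This differs from the minimum by at most $T^{-1}\log|V|=o(n)$. Replace the entries of $\tilde X$ by those of $G$, one at a time. Let $\langle\cdot\rangle$ be the Gibbs average on $V$, and $\langle\cdot\rangle_i$ the same average with row $i$ omitted. The third derivative with respect to an entry of row $i$ satisfies
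\[
|\Gamma'''|\le CT^2L^3\delta^{-3/2}\langle(1+\ell_i)^3\rangle\le CT^2L^3\delta^{-3/2}\langle(1+\ell_i)^3\rangle_i\le CT^2L^3\delta^{-3/2}\langle1+\|F_i\|^6\rangle_i .
\]
The middle inequality holds because $(1+\ell_i)^3$ and $e^{-T\ell_i}$ are nonpositively correlated. The average $\langle\cdot\rangle_i$ is independent of row $i$. For fixed $v$, each field is a sum of independent centered terms of total variance at most $1$, and each term is Gaussian or bounded by $1$. Its sixth moment is therefore bounded.

Expand $\Gamma$ to second order about the value $0$ of the entry $z$ being replaced. The first two moments of the two laws agree. Under either law the expected remainder is at most
\[
CT^2L^3\delta^{-3/2}\,\E\big[|z|^3(1+|zL/\sqrt\delta|^6)\big]\le CT^2L^3\delta^{-5/4}.
\]
There are $O(\delta^2)$ entries, so the total error is $o(n)$.
\end{proof}

\step{2}{From symmetric data to Gaussian data} The large coordinates of a weight vector are not covered by Lemma \ref{lem:lind}. They act as a random offset in the field. The following reflection argument shows that symmetric offsets never help.

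\begin{lemma}[Reflection]\label{lem:refl}
Let $\mathcal U$ be a nonempty finite set of unit vectors in $\RR^\delta$, let $\kappa\ge0$, and let $s$ be an $m\times d$ matrix of iid uniform signs independent of $G$. For deterministic $B\in\RR^{m\times d}$, let $N(B)$ be the least number of rows of $s\circ B+F^G(u)$ outside $K_{-\kappa}$, over $u\in\mathcal U^d$. Then $\PP(N(B)\le k)\le\PP(N(0)\le k)$ for every $k$.
\end{lemma}

\begin{proof}
Let $\emptyset\ne S\subseteq\mathcal U$ and $M(g)=\max_{u\in S}u^Tg$, with $g$ standard normal in $\RR^\delta$. Suppose that $M(g)=-\kappa-t$ with $t>0$, and that the maximizer $u$ is unique, as it is almost surely. Map $g$ to $g'=g+2tu$. Then $u^Tg'=-\kappa+t$, and $u$ is still the unique maximizer. Both $u$ and $t$ can be read from $g'$, so the map is injective. For each $u$ it is a reflection in an affine hyperplane, so it preserves volume. Finally, $\|g'\|^2=\|g\|^2-4t\kappa\le\|g\|^2$. Hence $\PP(-\kappa-b<M<-\kappa)\le\PP(-\kappa<M<-\kappa+b)$ for $b\ge0$. As $M$ has no atoms, this is equivalent to
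\begin{equation}\label{eq:refl}
\tfrac12\PP(M+b\ge-\kappa)+\tfrac12\PP(M-b\ge-\kappa)\le\PP(M\ge-\kappa).
\end{equation}

We set the entries of $B$ to zero one at a time. For entry $(i,j)$, condition on everything except $s_{ij}$ and row $i$ of $G_j$, which we call $g$. If some $u$ achieves at most $k$ failures with vote $(i,j)$ counted as wrong, the event $N\le k$ holds whatever $B_{ij}$ is. Otherwise, let $S$ be the set of components $u_j$ of those $u$ that achieve at most $k$ failures with this vote counted as correct. If $S$ is empty, the event fails for every $B_{ij}$. If not, the event is $\{s_{ij}B_{ij}+M(g)\ge-\kappa\}$, and \eqref{eq:refl} applies.
\end{proof}

\begin{lemma}[Approximate Gaussian solutions]\label{lem:approx}
Let $\mu$ be symmetric and standardized. Suppose that $N_\mu(m,\delta)\le o(n)$ with probability bounded away from zero. Then whp
\[
\Delta(G):=\min_{\|w_1\|=\dots=\|w_d\|=1}\dist(F^G(w),K^m)=o(\sqrt n).
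\]
\end{lemma}

\begin{proof}
Take all labels equal to $1$, and fix $\eps\in(0,1/10)$. The constants $C$ in this proof do not depend on $\eps$.

\underline{\emph{(i) Splitting the weights.}} The splitting is a variant of the critical index decomposition of \cite{Ser}. Let $w$ store all but $o(n)$ patterns. After a small perturbation, none of its coordinates is zero. Put $k=\delta/L^2$, and rescale each $w_j$ so that
\[
\sum_{l=1}^\delta\min(w_{jl}^2,1/k)=1 .
\]
This is possible because the sum runs from $0$ to $L^2$ as the scale grows. Let $S_j=\{l:w_{jl}^2>1/k\}$, and let $a_j$ be the part of $w_j$ supported on $S_j$. Then $|S_j|\le k$ and $w_j-a_j\in\mathcal W$. Put $v_j=[w_j-a_j]$ and $\rho_j=\|v_j\|$. If $\rho_j<\sqrt\eps$, the normalization forces $|S_j|\ge k/2$.

We discretize the offsets with the odd function $\pi(b)=\operatorname{sign}(b)\,\eps\lfloor\min(|b|,L^3)/\eps\rfloor$, applied entrywise. On the event \eqref{eq:trunc}, for all but $o(n)$ pairs $(i,j)$,
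\begin{equation}\label{eq:disc}
(X_jw_j)_i>0\quad\Longrightarrow\quad\big(\pi(X_ja_j)+\tilde X_jv_j\big)_i\ge-2\eps .
\end{equation}
Indeed, only $o(n)$ pairs have a truncation and rounding error above $\eps$ or have $|(\tilde X_jv_j)_i|>L^3$.

We also need to know that the offsets are rarely small when $\rho_j$ is small. The Erd\H os--Littlewood--Offord inequality \cite{Erdos} says that a randomly signed sum with $k'$ terms of modulus at least $b$ falls in a given interval of length $b$ with probability at most $C/\sqrt{k'}$. Let $a$ have at least $k/2$ entries of modulus above $k^{-1/2}$, and let $z$ be a row of $X_j$. With probability $1-o(1)$, at least $c_0k$ of the corresponding $|z_l|$ are at least $1/2$. Conditioning on the moduli of $z$ gives $\PP(|a^Tz|\le3\eps^{1/4})\le C\eps^{1/4}+o(1)$.

The slabs $\{z:|a^Tz|\le3\eps^{1/4}\}$ with $a$ having at most $k$ nonzero entries cut at most $(e\delta/k)^k(Cm/k)^k=e^{o(n)}$ subsets from $2m$ points. By the VC inequality, whp their empirical frequencies are uniformly within $o(1)$ of their probabilities. So whp, for all $w$ as above, the vectors $B_j=\pi(X_ja_j)$ satisfy
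\begin{equation}\label{eq:adm}
\#\{i:|B_{ij}|\le2\eps^{1/4}\}\le C\eps^{1/4}m\qquad\text{for each $j$ with }\rho_j<\sqrt\eps .
\end{equation}
This condition does not depend on the signs of the entries of $B$.

\underline{\emph{(ii) Fixing the offsets.}} By symmetry we may write $X_j=\operatorname{diag}(s_{1j},\dots,s_{mj})Z_j$, where $Z$ has the law of $X$ and $s$ is an independent matrix of uniform signs. There are $e^{o(n)}$ choices of $S=(S_j)$, and polynomially many choices of $\rho=(\rho_j)$. Fix $S$ and condition on the columns of $Z$ in $S$. The matrix $s$ and the columns of $X$ outside $S$ are then still independent, with their original laws.

Since $\pi$ is odd, the offset matrix is $s\circ B$, where now $B_j=\pi(Z_ja_j)$. The vector $B_j$ is determined by the position of $a_j$ relative to $CL^3m/\eps$ hyperplanes in dimension at most $k$. It therefore takes at most $(CL^5/\eps)^k=e^{o(n)}$ values. Let $V$ be the set of $v\in\cV^d$ with $v_j=0$ on $S_j$ and $\|v_j\|=\rho_j$. By \eqref{eq:disc} and a union bound, there is a \emph{deterministic} triple $(S,\rho,B)$ satisfying \eqref{eq:adm} such that
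\begin{equation}\label{eq:fixed}
\PP\big(\exists v\in V:\text{ all but $o(n)$ rows of }s\circ B+F^{\tilde X}(v)\text{ lie in }K_{-2\eps}\big)\ge e^{-o(n)}.
\end{equation}
The columns in $S$ do not enter this event, so we may now take $\tilde X$ independent of $s$.

\underline{\emph{(iii) Replacing the data.}} Let $\ell:\RR^d\to[0,1]$ be smooth with bounded derivatives, equal to $0$ on $K_{-2\eps}$ and to $1$ outside $K_{-3\eps}$. Changing one row of $(s,\tilde X)$ changes $\min_{v\in V}\sum_i\ell((s\circ B+F^{\tilde X}(v))_i)$ by at most $1$. By \eqref{eq:fixed} and bounded differences, this minimum has mean $o(n)$. Apply Lemma \ref{lem:lind} conditionally on $s$. It follows that whp, for some $v\in V$, all but $o(n)$ rows of $s\circ B+F^G(v)$ lie in $K_{-3\eps}$.

\underline{\emph{(iv) Removing the offsets.}} Let $\mathcal U=\{v/\|v\|:0\ne v\in\cV\}$ and $B_j'=B_j/\max(\rho_j,\sqrt\eps)$. If $\rho_j\ge\sqrt\eps$, put $u_j=v_j/\rho_j$. Then
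\begin{equation}\label{eq:impl}
s_{ij}B_{ij}+(G_jv_j)_i\ge-3\eps\quad\Longrightarrow\quad s_{ij}B'_{ij}+(G_ju_j)_i\ge-3\sqrt\eps .
\end{equation}
If $\rho_j<\sqrt\eps$, take any $u_j\in\mathcal U$. Whp $\|G_j\|_{\rm op}\le C\sqrt m$. Together with \eqref{eq:adm}, this shows that all but $C\eps^{1/4}m$ rows satisfy
\[
|B_{ij}|>2\eps^{1/4},\qquad|(G_jv_j)_i|\le\eps^{1/4},\qquad|(G_ju_j)_i|\le\eps^{-1/4}.
\]
On these rows the premise of \eqref{eq:impl} forces $s_{ij}B'_{ij}>2\eps^{-1/4}$, so \eqref{eq:impl} holds again. Since $B'$ is deterministic, Lemma \ref{lem:refl} applies. Whp there is $u\in\mathcal U^d$ for which at most $k'=\lceil C\eps^{1/4}m\rceil$ rows of $F^G(u)$ lie outside $K_{-3\sqrt\eps}$.

\underline{\emph{(v) Removing the exceptional rows.}} Take $\eps$ so small that $k'\le m/2$. By a union bound and exchangeability, the first $m-k'$ rows can all be put in $K_{-3\sqrt\eps}$ with probability at least $\frac12\binom m{k'}^{-1}$. Choose such a $u$ as a function of these rows. The other rows then all lie in $K$ with probability $2^{-k'}$. Hence $\PP(\Delta\le3\sqrt{\eps dm})\ge e^{-\omega(\eps)m}$ for large $\delta$, where $\omega(\eps)\to0$ as $\eps\to0$. The function $\Delta$ is $1$-Lipschitz, so Gaussian concentration gives $\E\Delta\le3\sqrt{\eps dm}+\sqrt{2\omega(\eps)m}$. Letting $\eps\to0$ proves the lemma.
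\end{proof}

\step{3}{Creating a margin} The approximate solution has at most about $\delta$ near contacts in each block. With slightly more than $\delta$ inputs, all of them can be opened.

\begin{lemma}[Margin]\label{lem:margin}
Suppose that $\Delta(G)=o(\sqrt n)$ whp. For every $\eta>0$ there is $\kappa\in(0,1]$ with the following property. If $G'$ is Gaussian data with $m$ patterns and block size $\lceil(1+\eta)\delta\rceil$, then whp $F^{G'}(w')\in K_\kappa^m$ for some $w'$ with all $\|w_j'\|\le1$.
\end{lemma}

\begin{proof}
Let $G_j$ consist of the first $\delta$ columns of $G_j'$. Let $w$ and $Q\in K^m$ attain $\Delta(G)$, and pad $w_j$ with zeros. Fix $j$. Let $Z$ be $G_j'$ with row $i$ negated whenever $Q_{ij}<0$. Then $\|(Zw_j)_-\|=o(\sqrt\delta)$. We apply Lemma \ref{lem:sub}, with $\eta/4$ in place of $\eta$, to both $G_j$ and $G_j'$. The first application shows that $I=\{i:(Zw_j)_i<\tau\}$ has at most $(1+\eta/4)\delta+o(\delta)$ elements.

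Suppose that a unit vector $\lambda\ge0$ has $\|Z^T\lambda\|\le\eps\sqrt\delta$, for a small constant $\eps$. Then
\[
\tau\|\lambda_{I^c}\|_1\le\lambda^TZw_j+\|(Zw_j)_-\|\le2\eps\sqrt\delta .
\]
Let $\lambda'$ be $\lambda_{I^c}$ with its $\lceil\eta\delta/4\rceil$ largest entries set to zero. Then $\|\lambda'\|\le\|\lambda_{I^c}\|_1/\sqrt{\eta\delta/4}\le C\eps$. The vector $\lambda-\lambda'$ is supported on at most $(1+3\eta/4)\delta$ rows. So the second application gives $\|Z^T\lambda\|\ge(\tau-C\eps)\sqrt\delta$, with $C$ independent of $\eps$. For small $\eps$ this is a contradiction.

By the minimax theorem,
\[
\max_{\|w_j'\|\le1}\min_i(Zw_j')_i=\min_{\lambda\ge0,\ \|\lambda\|_1=1}\|Z^T\lambda\|\ge\eps\sqrt{\delta/m}\ge\kappa
\]
for a constant $\kappa>0$. Thus $(G_j'w_j')_i\ge\kappa$ whenever $Q_{ij}\ge0$.
\end{proof}

\step{4}{From Gaussian data to any standardized law} The offsets in the next lemma are needed only in Section \ref{sec:skew}.

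\begin{lemma}[Transfer of a margin]\label{lem:back}
Let $\nu$ be standardized, let $X$ have iid $\nu$ entries, and let $\kappa\in(0,1]$. Let $B$ be a random $m\times d$ matrix with entries bounded by a constant, and let $(B,y)$ be independent of $G$ and of $X$. Suppose that whp $y\circ(B+F^G(w))\in K_\kappa^m$ for some $w$ with all $\|w_j\|\le1$. Then whp $y\circ(B+F^X(w'))\in K^m_{\kappa/4}$ for some $w'$.
\end{lemma}

\begin{proof}
Replace $(G_j,w_j)$ by $(G_jO_j^T,O_jw_j)$, with independent Haar orthogonal matrices $O_j$. This preserves the fields and the law of $(B,y,G)$, and makes the direction of $w_j$ uniform. Clip its coordinates at $\pm L/\sqrt\delta$ and round them. The resulting $v_j\in\cV$ has $\E\|v_j-w_j\|^2\to0$. So whp $\dist(y\circ(B+F^G(v)),K_\kappa^m)=o(\sqrt n)$.

Let $\psi$ be the convolution of $(\dist(\cdot,K_\kappa)-\kappa/4)_+$ with a smooth probability density supported in the ball of radius $\kappa/4$. Its derivatives of orders $1,2,3$ are bounded, and
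\[
\dist(\cdot,K_{\kappa/2})\le\psi\le\dist(\cdot,K_\kappa).
\]
Put $\ell_i(q)=\psi(y_i(b_i+q))^2$, where $b_i$ is row $i$ of $B$. The minimum of $\sum_i\ell_i(F_i^G(v))$ over $\cV^d$ is $o(n)$ whp. It is always $O(n)$, as $v=0$ shows, so its mean is $o(n)$. By Lemma \ref{lem:lind}, applied conditionally on $(B,y)$, the same holds for $\tilde X$. By \eqref{eq:trunc}, whp some $v$ has $\dist(y\circ(B+F^X(v)),K^m_{\kappa/2})=o(\sqrt n)$. Lemma \ref{lem:repair}(b) completes the proof.
\end{proof}

\begin{theorem}[Universality and the improved capacity bound]\label{thm:main}
Let $d$ be odd, and let $\mu$ and $\nu$ be standardized laws with $\mu$ symmetric.

(a) Suppose that, along a sequence with $\delta\to\infty$ and $m/n\to\alpha\in(0,\infty)$, we have $N_\mu(m,\delta)\le o(n)$ with probability bounded away from zero. Then $p_\nu(m,\lceil(1+\eta)\delta\rceil)\to1$ along this sequence, for every $\eta>0$.

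(b) The capacities satisfy
\[
\boxed{\ c^\pm_\mu(d)=c^\pm_\cN(d)\le c^\pm_\nu(d),\qquad\text{and}\qquad c^+_\mu(d)\le\tilde c(d)<\bar c(d)\quad\text{if }d\ge3.\ }
\]

(c) For every $\alpha>c^+_\cN(d)$ there is $\eps>0$ such that $\PP(N_\mu(\lfloor\alpha n\rfloor,\delta)\le\eps n)\le e^{-\eps n}$ for all large $\delta$. For $d\ge3$ this includes $\alpha=\bar c(d)$.
\end{theorem}

\begin{proof}
For (a), apply Lemmas \ref{lem:approx}, \ref{lem:margin}, and \ref{lem:back} in turn, the last with $B=0$. Random labels can be inserted in the conclusion of Lemma \ref{lem:margin} because Gaussian data are symmetric.

For (b), let $0<\alpha<c^-_\mu(d)$. The hypothesis of (a) holds for $m=\lfloor\alpha n\rfloor$ along the full sequence. By the monotonicity of $p_\nu$, we get $c^-_\nu(d)\ge\alpha/(1+\eta)$. If instead $0<\alpha<c^+_\mu(d)$, the hypothesis holds along a subsequence, and we get $c^+_\nu(d)\ge\alpha/(1+\eta)$. Hence $c^\pm_\mu(d)\le c^\pm_\nu(d)$. Apply this to the pairs $(\mu,\cN)$, $(\cN,\mu)$, and $(\cN,\nu)$, and use Theorem \ref{thm:strict}.

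For (c), suppose that $\E N_\mu(\lfloor\alpha n\rfloor,\delta)=o(n)$ along a subsequence. Then (a) gives $c^+_\cN(d)\ge\alpha$, which is false. So the mean is at least $c_0n$ for large $\delta$. Changing one pattern changes $N_\mu$ by at most $1$, and the bounded differences inequality gives the claim.
\end{proof}

\section{Asymptotic analysis of skewed data}\label{sec:skew}

A very skewed input is constant on most patterns, so a hidden unit can use it as a threshold. We show that this raises the capacity when $d$ is large. Let $\bar\Phi$ be the standard normal upper tail. We need two facts about a standard normal $N\times p$ matrix $Z$ with $N=O(p)$ and $p\to\infty$.

The first is the negative perceptron lower bound of Montanari, Zhong, and Zhou \cite{MZZ}. For every $\eps>0$ and every sufficiently large fixed $b$,
\begin{equation}\label{eq:mzz}
\lim\frac Np\le(1-\eps)\frac{\log b}{\bar\Phi(b)}\quad\Longrightarrow\quad\text{whp some unit $w$ has }Zw\le b\mathbf 1 .
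\end{equation}
The second is the usual convex RDT criterion. For deterministic $a\in\RR^N$, fixed $\theta>0$, and $g$ standard normal in $\RR^N$,
\begin{equation}\label{eq:convex}
\limsup p^{-1}\E\|(a+\theta g)_+\|^2<\theta^2\quad\Longrightarrow\quad\text{whp some $\|v\|\le\theta$ has }Zv\ge a .
\end{equation}
Indeed, by separation such a $v$ exists if the maximum of $\lambda^Ta-\theta\|Z^T\lambda\|$ over unit $\lambda\ge0$ is nonpositive. By Gordon's inequality, this maximum has mean at most $\E\|(a+\theta g)_+\|-\theta(1-o(1))\sqrt p$. It is $\theta$-Lipschitz in $Z$, so \eqref{eq:convex} follows from concentration.

\begin{lemma}[Covering with thresholds]\label{lem:cover}
For every large $M$ there are an integer $D=D(M)$, thresholds $t_1,\dots,t_D$, and $\kappa\in(0,1]$, with $D(M)/M\to0$ as $M\to\infty$, such that the following holds. Let $I_+$ and $I_-$ be disjoint sets of at most $M\delta$ rows each. Whp there are $w_1,\dots,w_D$ of norm at most $2$ such that

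(a) $(G_jw_j)_i\le t_j-\kappa$ for all $j\le D$ and $i\in I_-$;

(b) each $i\in I_+$ is covered, meaning that $(G_jw_j)_i\ge t_j+\kappa$ for some $j\le D$.
\end{lemma}

\begin{proof}
By adding rows, assume that $|I_\pm|=\lfloor M\delta\rfloor$. We choose the units one after another, each using its own independent block. Their number does not depend on $\delta$, so each may have its own $\kappa$ and we take the least.

\underline{\emph{(i) Most of $I_+$.}} Define $b_1$ by $M\bar\Phi(b_1)=\frac12\log b_1$, so that $b_1\to\infty$ with $M$. By \eqref{eq:mzz}, whp there is a unit $w_j$ whose fields on $I_-$ are at most $b_1$. Choose it as a function of those rows only. Put $t_j=b_1+\kappa$, where $\bar\Phi(b_1+2\kappa)\ge\bar\Phi(b_1)/2$. The rows of $I_+$ are then covered independently, each with probability at least $(\log b_1)/(4M)$. After $\lceil M/\sqrt{\log b_1}\rceil$ such units, the uncovered fraction is whp at most $u_0=2\exp(-\frac14\sqrt{\log b_1})$.

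\underline{\emph{(ii) The rest of $I_+$.}} Suppose that at most $uM\delta$ rows are uncovered, where $u\le u_0$ is deterministic. We may treat exactly $\lfloor uM\delta\rfloor$ rows as uncovered. Define $b$ by $M\bar\Phi(b)=1/10$, so that $b^2\sim2\log M$. Let $z$ be the first column of the next block. We take $t_j=b$ and look for $w_j=(1,v)$ with $\|v\|\le1/b$.

For $\xi\in[0,b^2]$, call an uncovered row a \emph{target} if $z_i\ge b-\xi/b$. Whp there are $(k(\xi)+o(1))\delta$ targets, where $k(\xi)=uM\bar\Phi(b-\xi/b)$. Take the largest $\xi\in[0,b^2]$ with $k(\xi)(1+\xi^2)\le1/2$. It exists because $k(0)\le1/10$.

Condition on $z$ and negate the rows of $I_-$ in the remaining columns. Satisfying (a) and covering all targets is then a system of the form \eqref{eq:convex} with $\theta=1/b$. Here $a_i=z_i-b+\kappa$ on $I_-$ and $a_i=b+\kappa-z_i$ on the targets. We compute the limit in \eqref{eq:convex} at $\kappa=0$ by the law of large numbers. With independent standard normals $z_0,g_0$, the rows of $I_-$ contribute
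\[
M\,\E(z_0+g_0/b-b)_+^2=(2\sqrt e+o_M(1))\frac{M\bar\Phi(b)}{b^2}\le\frac{0.4}{b^2}.
\]
The targets contribute at most $k(\xi)(1+\xi^2)/b^2\le0.5/b^2$. The total is below $1/b^2$, so the system is whp solvable for some small $\kappa>0$.

If $\xi=b^2$, about half of the uncovered rows are targets. Otherwise $k(\xi)=1/(2+2\xi^2)\ge c_0e^{-\xi/2}$. Also $k(\xi)\ge ue^{\xi/2}/10$, because $e^{t^2/2}\bar\Phi(t)$ is decreasing. Multiplying the two bounds gives $k(\xi)\ge c_0\sqrt u$, with an absolute constant. So each unit lowers $u$ by at least $\min(u/3,c_0\sqrt u/M)$. After $O(M\sqrt{u_0}+\log M)$ units we have $u\le M^{-2}$.

One last unit takes all uncovered rows as targets. They contribute at most $uM(b^2+2)\le0.5/b^2$, so \eqref{eq:convex} applies again. Since $b_1\to\infty$ and $u_0\to0$, the total number of units is $o(M)$.
\end{proof}

\begin{theorem}[Symmetry cannot be dropped]\label{thm:skew}
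There are standardized two-point laws $\nu_d$ such that $c^-_{\nu_d}(d)/c^+_\cN(d)\to\infty$ as $d\to\infty$ through odd values.
\end{theorem}

\begin{proof}
\underline{\emph{(i) The numerator is unbounded.}} Fix $\alpha>0$. We show that for every large odd $d$ some two-point law has $c^-_\nu(d)\ge\alpha$. Reserve the first column of each block, and take the other columns to be Gaussian for now. Put $M=2\alpha d$. For large $d$ we have $3D(M)\le r-1$.

For each $\sigma\in\{\pm1\}$, take $r-1$ units of type $\sigma_j=\sigma$, with fields $\sigma_j((G_jw_j)_i-t_j)$. Form three disjoint groups of $D$ of these units. Apply Lemma \ref{lem:cover} to each group, with $I_\pm=\{i:y_i=\pm\sigma\}$. All other units, including the one left over, get $w_j=0$ and $t_j=1$; the leftover unit has either type. A pattern with label $\sigma$ receives correct votes with margin $\kappa$ from all $r-1$ units of type $-\sigma$ and from three units of type $\sigma$. It thus has at least $r+2$ such votes.

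Let $\zeta$ equal $1$ with probability $1-p$ and $-(1-p)/p$ with probability $p$. The law $\nu$ of $\zeta\sqrt{p/(1-p)}$ is standardized. If the reserved columns have this law, suitable weights on them produce the offsets $B_{ij}=-\sigma_jt_j\zeta_{ij}$, where the $\zeta_{ij}$ are iid copies of $\zeta$. Use these in place of the constants $-\sigma_jt_j$, and absorb $\sigma_j$ into $w_j$.

A row of $y\circ(B+F^G(w))$ with at most two $\zeta_{ij}\ne1$ still lies in $K_\kappa$. Whp there are at most $d^3p^3m$ other rows, and each is within $C/p$ of $K_\kappa$. Therefore
\[
\dist\big(y\circ(B+F^G(w)),K_\kappa^m\big)^2\le Cp\,\delta ,
\]
where neither $C$ nor $\kappa$ depends on $p$. Choose $p$ so small that Lemma \ref{lem:repair}(b) applies for the Gaussian law. It gives weights of norm at most $3$ that put all rows in $K_{\kappa/2}$. Divide weights and offsets by $3$. Lemma \ref{lem:back} now replaces the Gaussian columns by columns with law $\nu$. Hence $c^-_\nu(d)\ge\alpha$. Letting $\alpha$ grow slowly with $d$ gives laws with $c^-_{\nu_d}(d)\to\infty$.

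\underline{\emph{(ii) The denominator is bounded.}} A crude estimate is enough. For nonzero $w_j$, let $V_i(w)=\sum_j\operatorname{sign}((G_jw_j)_i)$, with zero counted as negative. For fixed $w$ this is a sum of $d$ independent signs, so $\E(V_i)_-\ge\sqrt{d/8}$. Halfspaces through the origin of $\RR^\delta$ have VC dimension $\delta$, so $\E\sup_w|\sum_i\epsilon_iV_i(w)|\le Cd\sqrt{m\delta}$ with an absolute $C$. Memorization forces $\sum_i(V_i)_-=0$. By \eqref{eq:contr} and Markov's inequality, $p_\cN(m,\delta)\le C_1\sqrt{n/m}$ with an absolute $C_1$.

If $\alpha<c^+_\cN(d)$, Theorem \ref{thm:main}(a) gives a sequence with $m/n\to\alpha/2$ along which $p_\cN\to1$. Hence $c^+_\cN(d)\le2C_1^2$ for every odd $d$.
\end{proof}

The estimate in (ii) disagrees with the nonrigorous $\sqrt{\log d}$ prediction of \cite{MZ}. We use it only as a point of comparison for the skewed laws.

\section{Conclusion}

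For every odd $d\ge3$, the partially lifted RDT bound of \cite{Slift} is strictly larger than the capacity, because its optimizer has more contacts than the network has weights. The improved bound holds for every symmetric input law of finite variance, since all such laws have the Gaussian capacity. Above that capacity, a positive fraction of the patterns is misclassified, except with exponentially small probability. For a general centered law of finite variance the Gaussian capacity is a lower bound, and it can be exceeded by an arbitrarily large factor.

Several questions are not settled here. Our proof gives no useful numerical estimate of $\bar c(d)-\tilde c(d)$. The universality argument keeps $d$ fixed as $n\to\infty$, and it does not cover infinite variance. We also do not know whether a skewed law can exceed the Gaussian capacity already at $d=3$.

\end{document}
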